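# Not Every Performance Measure Can Be Made Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the error rate, any learner can be wrapped so that its expected learning curve never rises. We show that this fails for other common measures. Suppose that every example belongs to one of $k$ groups, that the classifier does not see the group, and that the loss is a weighted average of the sorted group errors, such as the worst-group error. Among randomized learners that return deterministic binary classifiers, a universally consistent and monotone one exists if and only if $k\le2$ or the weights are equal. In all other cases we find the price of limiting the rise to $\delta$. For equally likely groups and VC dimension $d\ge2$, the optimal excess loss after $n$ examples is of order $\min\{1,\sqrt{(d+\ln_+(1/(\delta\sqrt n)))/n}\}$. A tuned version of the hypothesis test wrapper of Viering, Mey and Loog attains it. We also characterize the continuous measures of the binary confusion matrix for which every countable class has a proper, consistent and monotone learner. The $F_1$ score is one of them, and the Matthews correlation is not.

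## 1 Introduction

A learner that receives more data can return worse models, even on average [2]. Viering, Mey and Loog [1] proposed to keep the current model until a hypothesis test shows that a new one is better. Their wrapper $\mathrm{MT_{HT}}$ is monotone with high probability. They note that the test has to suit the performance measure, and they see the wrapper as a step towards exact monotonicity in expectation. Devroye, Györfi and Lugosi [3] had conjectured that no universally consistent learner has this property.

For the error rate the conjecture is false. Pestov [4] refuted it, and Bousquet et al. [5] made every learner monotone in expectation, at the cost of a constant fraction of the data and an added error $O(\sqrt{\ln n/n})$. Mhammedi [6] obtained monotonicity with high probability for bounded losses. All these results concern a loss that is averaged over examples. Many measures in use are not such averages, for instance $F_1$, the Matthews correlation, and the error on the worst group or groups [7, 8]. Test-based gates are being developed for group-wise criteria as well [9]. Can the test always be replaced by an exact guarantee?

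It cannot, and for group errors the test is optimal. We prove the following.

- For a weighted average of $k$ sorted group errors, with groups hidden from a deterministic classifier, **the conjecture of [3] is true exactly when $k\ge3$ and the weights are unequal** (Theorem 3). The learner may randomize and may return any classifier.
- In these cases, with equally likely groups and VC dimension $d\ge2$, we determine the trade-off between the rise of the expected curve and the learning rate, up to constants that depend on the weights. One instance of $\mathrm{MT_{HT}}$ is optimal at all sample sizes (Theorem 4).
- A continuous measure of the binary confusion matrix allows proper, consistent and monotone learning of all countable classes exactly when the sign of a polynomial compares any two models (Theorem 1). The Matthews correlation and the worst-class error fail this condition, although they do admit universally consistent monotone learners (Theorem 5).

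The closest earlier work on the negative side concerns unbiased tests. Lehmann [10] used analyticity of power functions to rule out unbiased tests for hypotheses with corners. McCormack [11] characterized the existence of unbiased tests in discrete models by separating polynomials. We build on both ideas. Our quantitative bound extrapolates an analytic function by truncation, as in [12]. On the positive side, we borrow from [5] the pairing of a classifier with its complement, and the idea of holding back a small improvement to pay for wrong decisions. Our weight update is of replicator type, and such updates are known to improve expected payoffs [13].

Section 2 gives the setting and Section 3 the algorithms. Section 4 contains the main proofs, and Section 5 treats familiar measures. Section 6 discusses the assumptions.

## 2 The Setting and the Performance Measures

The input space $\mathcal X$ is a standard Borel space with at least four points. Examples are drawn i.i.d. from an unknown $P$. An example is a pair $(X,Y)$ with $Y\in\{0,1\}$, or a triple $(X,Y,G)$ with a group $G\in\{1,\dots,k\}$. A classifier is a measurable map $h:\mathcal X\to\{0,1\}$. Thus the learner sees the groups of the training examples, but the classifier sees only $X$.

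The *table* $C(h)$ is the joint law of $(h(X),Y)$, or of $(h(X),Y,G)$. A distribution or table is *admissible* if every group has positive probability, or, when there are no groups, every class. We denote these probabilities by $\pi_g$ and $\pi_y$. A *performance measure* is a continuous function $\Psi$ from admissible tables to $[0,1]$, and the loss of $h$ is $L(h)=\Psi(C(h))$. Scores such as $F_1$ are turned into losses by a decreasing affine map.

Our main example uses the group errors $\epsilon_g(h)=P(h(X)\ne Y\mid G=g)$ and weights $w_1,\dots,w_k\ge0$ that sum to one. For $x\in\mathbb R^k$ with sorted entries $x_{(1)}\le\dots\le x_{(k)}$, put $W(x)=\sum_jw_jx_{(j)}$. The *rank-weighted error* is
$$L(h)=W(\epsilon_1(h),\dots,\epsilon_k(h)).$$
This covers the worst group, the mean of the few worst groups, the median and trimmed means.

A learner maps a sample of size $n\ge0$ to a possibly random classifier. Its expected loss is $\bar L_n$.

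**Definition 1.** A learner has *rise at most $\delta$* on $P$ if $\bar L_n\le\bar L_{n'}+\delta$ for all $n'<n$. It is *monotone* if its rise is zero on every admissible $P$. It is *consistent* for a class $\mathcal H$ if $\limsup_n\bar L_n\le\inf_{\mathcal H}L$ for every admissible $P$, and *universally consistent* if this holds for the class of all classifiers. It is *proper* if it only returns members of $\mathcal H$.

If individual learning curves are monotone with probability $1-\delta$, then the rise is at most $\delta$. Our lower bounds therefore also apply to the notion studied in [1]. We write $\ln_+x=\max\{0,\ln x\}$.

## 3 Algorithms

All three algorithms work in rounds. Each round uses a fresh batch whose size is fixed in advance, and the output changes only when a batch is complete.

### 3.1 $\mathrm{MT_{HT}}$: The Hypothesis Test with Growing Batches

This is the wrapper of [1], with a test for the rank-weighted error and a level that depends on the round. Suppose that the groups are equally likely, and fix $\delta>0$. On $N$ examples, estimate $\epsilon_g(h)$ by $k/N$ times the number of mistakes in group $g$. Let $\hat L(h)$ be $W$ applied to these estimates.

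Start with any $h_{\rm best}\in\mathcal H$. For round $i=0,1,\dots$ put
$$N=4^i,\qquad \alpha_i=\frac{\min\{1,\delta^2N\}}{4k},\qquad \tau_i=k\sqrt{\frac{2\ln(4k/\alpha_i)}{N}}.$$
Let $h_i$ minimize $\hat L$ over $\mathcal H$ on $N$ training examples. Replace $h_{\rm best}$ by $h_i$ if $\hat L(h_{\rm best})-\hat L(h_i)\ge\tau_i$ on $N$ validation examples. Return $h_{\rm best}$.

### 3.2 Votes and Tournaments

The other two algorithms share two components.

**Votes.** A *polynomial in $P$* is a polynomial in the probabilities of finitely many events. It has a bounded unbiased estimate from finitely many examples, since each monomial is the mean of a product of independent indicators. After scaling and random rounding, it is the mean $q$ of a $\pm1$ variable that we can sample.

A *vote on $q$* in round $i$ averages $i^3$ independent copies of this variable. It returns the sign of the average if the average has absolute value at least $1/i$, and $0$ otherwise. Votes have two properties.

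- **(V1)** The expected vote lies between $0$ and $i^3q$.
- **(V2)** With probability at least $1-2e^{-i/2}$ the vote is *accurate*: it equals $0$ or $\operatorname{sign}q$, and it equals $\operatorname{sign}q$ if $|q|\ge2/i$.

For (V1), let $q\ge0$. The expected vote is the probability of voting $+1$ under mean $q$, minus that probability under mean $-q$. In a monotone coupling of the two samples, each pair of variables differs with probability $q$. The case $q<0$ is symmetric. Property (V2) follows from Hoeffding's inequality.

**Tournaments.** List a countable class as $h_1,h_2,\dots$, with repetitions if it is finite. Put $L_a=L(h_a)$, $\omega_a=2^{-a}$ and $\lambda_0(a)=0$. Round $i\ge1$ computes two objects from its batch:

- an antisymmetric matrix $T_i$ with entries in $\{-1,0,1\}$, where $T_i(a,b)=1$ means that $a$ wins against $b$;
- a correction $\Delta_i$ with $\sum_a\Delta_i(a)=0$ and $|\Delta_i(a)|\le2^{-i-1}\omega_a$.

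Both vanish whenever an index exceeds $i$. The update is
$$\lambda_i(a)=\lambda_{i-1}(a)\Big(1+\sum_bT_i(a,b)\lambda_{i-1}(b)\Big)+2^{-i}\omega_a-\Delta_i(a).$$
By induction, the $\lambda_i(a)$ are positive for $i\ge1$ and sum to $1-2^{-i}$. After round $i\ge0$ we return $h_a$ with probability $\lambda_i(a)+2^{-i}\omega_a$. In round $i$ the mean loss of this draw changes by
$$\sum_{a<b}\lambda_{i-1}(a)\lambda_{i-1}(b)\,T_i(a,b)(L_a-L_b)-\sum_a\Delta_i(a)L_a.\tag{1}$$

### 3.3 $\mathrm{MT_{POLY}}$: Monotone Polynomial

Consider a measure without groups. A *comparison polynomial* is a polynomial $Q(C,C')$ such that
$$Q(C,C')\,(\Psi(C)-\Psi(C'))>0$$
for all admissible tables with equal class probabilities and $\Psi(C)\ne\Psi(C')$.

Given such a $Q$, scaled so that we can vote on it, $\mathrm{MT_{POLY}}$ runs the tournament with $\Delta_i=0$. For $a<b\le i$, the entry $T_i(a,b)$ is a vote on $Q(C(h_b),C(h_a))$.

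### 3.4 $\mathrm{MT_{SAFE}}$: Monotone Safe Moves

Without a comparison polynomial, the tournament has to rely on ordinary tests. We pay for their mistakes by shifting weight in a way that never hurts in expectation.

A *move* $(V,q)$ consists of a polynomial $q$ in $P$ and a finitely supported vector $V=(V_a)$ of polynomials in $P$ that sum to zero. It is *safe* on a set $\mathcal P$ of admissible distributions if
$$\sum_aV_aL_a\ge q^2\qquad\text{for all }P\in\mathcal P.$$
Let safe moves $(V^j,q_j)$, $j\ge1$, be given. Multiplying a move by a constant in $(0,1]$ keeps it safe. We may thus assume that $q_j$ has an unbiased estimate in $[-1,1]$, and that $V^j$ has one whose entries sum to zero and are bounded in absolute value by $\omega_a$.

Let $J_i$ contain those $j\le i$ for which $V^j$ is supported on $\{1,\dots,i\}$. Round $i$ takes three steps on independent examples.

1. Let $\Delta_i$ be the resulting unbiased estimate of $2^{-i-1}\sum_{j\in J_i}2^{-j}V^j$.
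2. Let $\sigma_i$ be a vote on $s_i=\sum_{j\in J_i}2^{-j}q_j^2$.
3. Estimate the tables of $h_1,\dots,h_i$ from so many examples that all entries are within $1/i$ of the truth, except with probability $2^{-i-1}/i^3$. Let $I_a$ be the set of values of $\Psi$ on admissible tables within $1/i$ of the estimate for $h_a$. Put $T'(a,b)=1=-T'(b,a)$ if $I_a$ and $I_b$ are nonempty and $\sup I_a<\inf I_b$. All other entries are zero.

The tournament then uses $T_i=\sigma_iT'$. The factor $\sigma_i$ makes the expected damage of the tests proportional to $s_i$, however small $s_i$ is.

## 4 Theoretical Analysis

We first analyze the two exact algorithms. We then identify an obstruction that applies to all learners, and use it to settle the rank-weighted error.

### 4.1 When Exact Monotonicity Is Possible

**Lemma 1.** A tournament satisfies $\bar L_n\to\inf_aL_a$ if the following holds almost surely. For each $\varepsilon>0$, all sufficiently large $i$ and all $a,b\le i$,
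$$L_a\le L_b-\varepsilon\ \Longrightarrow\ T_i(a,b)=1\ \Longrightarrow\ L_a\le L_b.\tag{2}$$

*Proof.* Let $L^*=\inf_aL_a$. Among the indices $a\le i$, let $x_i$ be the $\lambda_{i-1}$-weight of those with $L_a\le L^*+\varepsilon$, and $y_i$ the weight of those with $L_a\ge L^*+2\varepsilon$. For large $i$, no index of the first kind loses against an index that is not of that kind, and each wins against all indices of the second kind. Also, $2^{-i}\omega_a-\Delta_i(a)>0$. Hence $x_{i+1}\ge x_i(1+y_i)$.

Since $0<x_i\le1$ for large $i$, we get $y_i\to0$. The indices above $i$ and the terms $2^{-i}\omega_a$ have vanishing total weight. So the mean loss of the draw tends to $L^*$ almost surely, and bounded convergence applies. $\square$

**Theorem 1.** For a performance measure $\Psi$ without groups, the following are equivalent.

(a) Every class of two classifiers has a proper, consistent and monotone learner.

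(b) Every countable class has such a learner.

(c) $\Psi$ has a comparison polynomial.

*Proof.* Assume (c) and run $\mathrm{MT_{POLY}}$. By (V1), every term of (1) has nonpositive expectation given the earlier rounds. So the learner is monotone.

By (V2) and the Borel–Cantelli lemma, all votes are eventually accurate. This gives the second implication in (2). The pairs of tables that have the class probabilities of $P$ and differ in loss by at least $\varepsilon$ form a compact set. On this set $|Q|$ is bounded away from zero, which gives the first implication. Lemma 1 now yields (b), and (b) implies (a).

Assume (a). Identify four inputs with $\{0,1\}^2$, and let $h_1,h_2$ be the two coordinates there. Given admissible tables $C,C'$ with common class probabilities $\pi_0,\pi_1$, define
$$P(x_1,x_2,y)=C(x_1,y)\,C'(x_2,y)/\pi_y .$$
Then $C(h_1)=C$ and $C(h_2)=C'$. Put $D=\Psi(C)-\Psi(C')$, and let $p_n$ be the probability of returning $h_2$ after $n$ examples. The number $p_0$ is a constant, and $Q_n=(\pi_0\pi_1)^n(p_n-p_0)$ is a polynomial in $(C,C')$. Since $\bar L_n=\Psi(C)-p_nD$, monotonicity gives $Q_nD\ge0$.

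If $D$ is identically zero, there is nothing to prove. Otherwise, by symmetry and continuity, it takes each sign on a relatively open subset of the convex set of pairs. If $p_0=0$, then $Q_n$ vanishes where $D<0$, and hence on all pairs. This contradicts consistency where $D>0$. The case $p_0=1$ is excluded in the same way.

So $0<p_0<1$. By consistency, some $Q_n$ is nonzero at each pair with $D\ne0$. By Hilbert's basis theorem, finitely many $Q_1,\dots,Q_N$ have the same common zeros as the whole sequence. Their sum is a comparison polynomial. $\square$

A particular class with many members can be easier than a pair, because it offers more moves.

**Theorem 2.** Let $\mathcal H$ be countable, and let $(V^j,q_j)$, $j\ge1$, be safe on $\mathcal P$. Assume that all members of $\mathcal H$ have the same loss under every $P\in\mathcal P$ at which all $q_j$ vanish. Then $\mathrm{MT_{SAFE}}$ is monotone and consistent on $\mathcal P$.

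*Proof.* Condition on the earlier rounds. Let $A$ be the first sum in (1), with $T'$ in place of $T_i$. We always have $A\le1$, and $A\le0$ if step 3 succeeds. Thus $\mathbb EA\le2^{-i-1}/i^3$. By (V1), $0\le\mathbb E\sigma_i\le i^3s_i$. By independence and safety, the expectation of (1) is at most
$$\mathbb E\sigma_i\cdot\mathbb EA-2^{-i-1}s_i\le0 .$$

If all $q_j$ vanish at $P$, consistency is trivial. Otherwise $s_i$ is eventually bounded away from zero. By Borel–Cantelli, $\sigma_i=1$ and step 3 succeeds in all but finitely many rounds.

The tables with the group or class probabilities of $P$ form a compact set of admissible tables. By continuity of $\Psi$, the sets $I_a$ in the successful rounds therefore shrink to $L_a$, uniformly in $a\le i$. They also contain $L_a$. Hence (2) holds, and Lemma 1 applies. $\square$

For universal consistency we use the class $\mathcal H_0$ of indicators of a countable algebra that generates the Borel sets. It contains the constants and is closed under $h\mapsto1-h$. Under any $P$, it approximates every classifier in probability. So consistency for $\mathcal H_0$ is universal consistency.

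### 4.2 The Obstruction

**Definition 2.** A *two-way problem* is a family $P_\theta$, with $\theta$ in a neighborhood of zero in a Euclidean space, that is affine in $\theta$ and has a common finite support. The available classifiers fall into two fixed types, and under each $P_\theta$ those of the same type have the same loss. Let $D(\theta)$ be the loss of type 0 minus that of type 1.

The problem is *bent* if $D$ extends to a continuous function with $D(t\theta)=tD(\theta)$ for $t\ge0$, and there are a linear form $\ell\ne0$ and points $\theta_0,\theta_+,\theta_-\in\ker\ell$ such that
$$D=\ell\text{ near }\theta_0,\qquad D(\theta_+)>0>D(\theta_-).$$

In a bent problem, the ties follow a hyperplane for a while and then leave it. A monotone learner cannot change its preference at the ties, and the next lemma carries this along the rest of the hyperplane. Let $p_n(\theta)$ be the probability of returning type 1 after $n$ examples.

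**Lemma 2.** For every bent problem there are $c,\gamma\in(0,1)$ such that the following holds for all learners and all $n_0\ge0$.

(i) If $\bar L_{n+1}\le\bar L_n$ for all $n\ge n_0$ and all $\theta$, then $p_n=p_{n_0}$ for all $n\ge n_0$. Moreover, for some $\theta$, $\bar L_n$ does not converge to the loss of the better type.

(ii) Let $m,n$ be integers with $1\le m\le n$ and $mn_0\le n$. If $\bar L_n-\bar L_{n_0}\le\gamma^{2m}/\sqrt n$ for all $\theta$, then for some $\theta$, $\bar L_n$ exceeds the loss of the better type by at least $c\sqrt{m/n}$.

*Proof.* For some function $\varphi$ with values in $[0,1]$,
$$p_n(\theta)=\sum_{z_1,\dots,z_n}\varphi(z_1,\dots,z_n)\prod_jP_\theta(z_j).$$
So $p_n$ is a polynomial. Also $\bar L_n-\bar L_{n'}=-(p_n-p_{n'})D$.

Write $P_\theta(z)=P_0(z)(1+\langle\theta,f(z)\rangle)$, where $f$ has mean zero under $P_0$. After rescaling the parameter, we may assume that $\|f(z)\|\le1$ and that the family is defined for $\|\theta\|\le1/2$. By homogeneity, we may take $\theta_0$ and $\theta_\pm$ of norm at most $1/4$.

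(i) For $n\ge n_0$, the polynomial $q=p_{n+1}-p_n$ satisfies $qD\ge0$. Suppose that $q\ne0$, and write $q=\ell^jq_1$ with $q_1$ not divisible by $\ell$. Then $q_1\neq0$ on a dense subset of $\ker\ell$. Around such a point close to $\theta_0$ we have $\ell^{j+1}q_1\ge0$, so $j$ is odd. Around such a point close to $\theta_+$ we have $\ell^jq_1\ge0$, so $j$ is even. Hence $q=0$.

Convergence for all $\theta$ would now force the polynomial $p_{n_0}$ to equal $1$ near $\theta_+$ and $0$ near $\theta_-$. This is impossible.

(ii) We use two bounds on $p_n$. For complex $\theta$, Cauchy–Schwarz gives
$$|p_n(\theta)|\le\big(\mathbb E_0|1+\langle\theta,f\rangle|^2\big)^{n/2}\le e^{n\|\theta\|^2/2}.\tag{3}$$
On the real ball of radius $1/2$, $p_n$ is $2\sqrt n$-Lipschitz. Indeed, its derivative in a unit direction $v$ is the expectation of $\varphi$ times a sum of $n$ independent copies of $\langle v,f\rangle/(1+\langle\theta,f\rangle)$. These have mean zero under $P_\theta$ and are bounded by $2$.

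Fix a unit vector $v$ with $b=\ell(v)>0$. Fix $r\in(0,1/4]$ such that $D=\ell$ within distance $2r$ of $\theta_0$. Put $R=64/r$, and choose $\gamma>0$ with
$$\gamma\le r/R,\qquad(4+1/b)\,\frac{2\gamma}{r}\le\frac18 .$$
Finally, put
$$\eta=\frac1R\sqrt{\frac mn},\qquad\theta(t)=\eta\big(\theta_0+t(\theta_+-\theta_0)\big),\qquad g(t)=p_n(\theta(t))-p_{n_0}(\theta(t)).$$

*Step 1: $g$ is small on $[-r,r]$.* Let $\sigma=\gamma^m/\sqrt n$, so that $\sigma\le r\eta$. For $t\in[-r,r]$, homogeneity gives $D(\theta(t)\pm\sigma v)=\pm\sigma b$. By assumption, $p_n-p_{n_0}$ is therefore at least $-\gamma^m/b$ at $\theta(t)+\sigma v$, and at most $\gamma^m/b$ at $\theta(t)-\sigma v$. Since $p_n-p_{n_0}$ is $4\sqrt n$-Lipschitz,
$$|g(t)|\le(4+1/b)\gamma^m .$$

*Step 2: $g$ is close to a polynomial of degree $m$.* For complex $t$ with $|t|=R$ we have $\|\theta(t)\|\le\sqrt{m/n}$. So $|g(t)|\le2e^{m/2}\le2^{m+1}$ by (3). By Cauchy's estimate, the $j$th Taylor coefficient of $g$ is at most $2^{m+1}R^{-j}$ in absolute value. The Taylor polynomial $g_m$ of degree $m$ thus satisfies $|g-g_m|\le(2/R)^m$ on the unit disc.

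*Step 3: extrapolation.* By the extremal property of Chebyshev polynomials, $|g_m(1)|\le(2/r)^m\max_{[-r,r]}|g_m|$. Steps 1 and 2 give
$$|g(1)|\le(4+1/b)\Big(\frac{2\gamma}r\Big)^m+2\Big(\frac4{rR}\Big)^m\le\frac14 .$$

The same argument applies with $\theta_-$ in place of $\theta_+$. In addition, the values of $p_{n_0}$ at $\eta\theta_+$ and $\eta\theta_-$ differ by at most $\eta\sqrt{n_0}\le1/R$. Hence
$$p_n(\eta\theta_+)-p_n(\eta\theta_-)\le\tfrac12+\tfrac1R<\tfrac35 .$$
Type 1 is better at $\eta\theta_+$, and type 0 is better at $\eta\theta_-$. So at one of these points the learner returns the worse type with probability at least $1/5$. Its excess loss there is at least $\eta\min\{D(\theta_+),-D(\theta_-)\}/5$. $\square$

### 4.3 The Rank-Weighted Error

**Theorem 3.** The rank-weighted error admits a universally consistent monotone learner if and only if $k\le2$ or all weights are equal. In the other cases, there is not even a universally consistent learner that is monotone from some fixed sample size on.

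*Proof.* **Existence.** We apply Theorem 2 to $\mathcal H_0$. Write $e_h$ for the unit vector of $h$, and put $\kappa=\prod_g\pi_g$ and $\mu(h)=\frac1k\sum_g\epsilon_g(h)-\frac12$. With equal weights, $L=\frac12+\mu$. With $k=2$,
$$L=\tfrac12+\mu+\beta|\nu|,\qquad\text{where }\beta=w_2-w_1\text{ and }\nu=\tfrac12(\epsilon_1-\epsilon_2).$$
Complementing a classifier changes the signs of $\mu$ and $\nu$. In both cases we use, for each $h\in\mathcal H_0$, the move
$$q=\kappa\mu(h),\qquad V=q\,(e_h-e_{1-h}).$$
The factor $\kappa$ makes $q$ a polynomial in $P$. The move is safe because $\sum_aV_aL_a=2\kappa\mu(h)^2\ge q^2$.

For $k=2$ we add, for each pair $h,h'$, the move
$$q=\beta\kappa^2\big(\nu(h)^2-\nu(h')^2\big),\qquad V=q\,(e_h+e_{1-h}-e_{h'}-e_{1-h'}).$$
Here $\sum_aV_aL_a=2q\beta(|\nu(h)|-|\nu(h')|)\ge q^2$, because $|\nu(h)|+|\nu(h')|\le1$. If all these $q$ vanish, then $L$ is constant on $\mathcal H_0$. Theorem 2 applies.

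**Impossibility.** Let $k\ge3$ and let the weights be unequal. By Lemma 2(i), it suffices to give a bent problem in which every classifier has one of the two types. We take equally likely groups and put $\bar w_j=w_j+w_{k+1-j}$.

*Case A: the $\bar w_j$ are not all equal.* Let $X$ be a fixed point, and let $P(Y=1\mid G=g)=\frac12+\theta_g$. The type of a classifier is its value at this point. Then
$$D(\theta)=W(\theta)-W(-\theta)=\sum_j\bar w_j\theta_{(j)} .$$
Put $\ell(\theta)=\sum_j\bar w_j\theta_j$. Adding $t$ to all coordinates adds $2t$ to both $D$ and $\ell$. So there is a strictly increasing vector $\theta_0\in\ker\ell$, and $D=\ell$ near it.

Now swap two coordinates of $\theta_0$ whose weights $\bar w_j$ differ. At the new vector $D=0$ and $\ell\ne0$. Adding a suitable constant gives a point with $\ell=0$ and $D\ne0$. As $D$ is odd, this point and its negative serve as $\theta_\pm$.

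*Case B: $\bar w_j=2/k$ for all $j$.* Let $E$ be the space of vectors in $\mathbb R^k$ with sum zero. On $E$ we have $W(u)=W(-u)$. Let $X$ be uniform on two points $x_1,x_2$ and independent of $G$. For $\theta=(u,v)\in E\times E$, put
$$P(Y=1\mid x_1,g)=\tfrac12+u_g+v_g,\qquad P(Y=1\mid x_2,g)=\tfrac12+u_g-v_g .$$
A classifier with $h(x_1)=h(x_2)$ has group errors $\frac12\pm u$, and we give it type 0. Any other classifier has group errors $\frac12\pm v$. Thus $D(u,v)=W(u)-W(v)$.

Put $b=w-\frac1k\mathbf 1$, a nonzero vector in $E$, and $\ell(u,v)=\langle b,u-v\rangle$. If $u_0\in E$ is strictly increasing, then $D=\ell$ near $\theta_0=(u_0,u_0)$.

Suppose that $D$ vanished on all of $\ker\ell$. Then $W(u)$ would depend on $u\in E$ only through $\langle b,u\rangle$. Every permutation of $b$ is the gradient of $W|_E$ on some open cone, so every permutation of $b$ would be a multiple of $b$. Swapping two unequal entries shows that $b$ is zero outside these two entries. As $k\ge3$, we can then move a nonzero entry to a third position. The result is not a multiple of $b$, a contradiction.

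So $D(u,v)\ne0$ at some point of $\ker\ell$. The points $(u,v)$ and $(v,u)$ serve as $\theta_\pm$. $\square$

The worst-group error with $k\ge3$ falls under Case A, where Lemma 2(i) has a drastic consequence. The identity $p_n=p_0$ is an identity of polynomials, so it extends to $\theta=(\frac12,\dots,\frac12)$. Under this distribution every example has the same input and the label 1. A monotone learner is then no more likely to predict 1 after any amount of data than it was with none.

Some rise must therefore be accepted, and we now determine its price. We use two standard facts, both with absolute constants and the usual measurability conditions.

- For a class of events of VC dimension at most $d$, the expected largest difference between frequencies in $N$ examples and probabilities is $O(\sqrt{d/N})$ [14, Chapters 3–4].
- For a class of VC dimension $d\ge2$, any learner and any $n\ge1$, some distribution has expected excess error rate $\Omega(\min\{1,\sqrt{d/n}\})$ [3, Chapter 14].

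**Theorem 4.** Consider the rank-weighted error with $k\ge3$ unequal weights. Let $\mathcal P$ consist of the distributions with equally likely groups, let $\mathcal H$ have finite VC dimension $d\ge2$, and let $\delta>0$. Put
$$\rho(n)=\min\Bigg\{1,\ \sqrt{\frac{d+\ln_+\frac1{\delta\sqrt n}}{n}}\Bigg\}.$$
There are constants $c_1,c_2>0$, depending only on $k$ and $w$, such that:

(a) Every learner, proper or not, with rise at most $\delta$ on $\mathcal P$ satisfies $\sup_{P\in\mathcal P}(\bar L_n-\inf_{\mathcal H}L)\ge c_1\rho(n)$ for all $n\ge1$.

(b) On every $P\in\mathcal P$, $\mathrm{MT_{HT}}$ has rise at most $\delta$ and satisfies $\bar L_n-\inf_{\mathcal H}L\le c_2\rho(n)$ for all $n\ge1$.

*Proof.* (a) If $G$ is independent of $(X,Y)$, then $L$ is the error rate. This gives a lower bound of order $\min\{1,\sqrt{d/n}\}$.

Next, place the bent problem of Theorem 3 on points that $\mathcal H$ shatters, so that $\mathcal H$ contains both types. Let
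$$m=\min\Bigg\{n,\ \Bigg\lfloor\frac{\ln_+(1/(\delta\sqrt n))}{2\ln(1/\gamma)}\Bigg\rfloor\Bigg\}.$$
If $m=0$, the logarithm in $\rho$ is bounded by a constant and the first bound suffices. Otherwise $\delta\le\gamma^{2m}/\sqrt n$, and Lemma 2(ii) with $n_0=0$ gives the bound $c\sqrt{m/n}$. The larger of the two bounds is of order $\rho(n)$.

(b) Consider round $i$, and condition on the two models being compared. Let $\xi$ be the error in the estimate of their difference in loss. The function $W$ is $1$-Lipschitz in the maximum norm. So Hoeffding's inequality for the $2k$ estimated group errors gives
$$\Pr(|\xi|\ge t)\le4k\,e^{-Nt^2/(2k^2)} .$$
If the new model is worse by $s>0$, it is accepted with probability at most
$$4k\,e^{-N(\tau_i+s)^2/(2k^2)}\le\alpha_i\,e^{-Ns^2/(2k^2)} .$$
Multiplying by $s$ and maximizing, we see that the expected loss increases by at most
$$\frac{k\alpha_i}{\sqrt N}=\frac\delta4\min\Big\{2^i\delta,\ \frac1{2^i\delta}\Big\}.$$
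These bounds form two geometric series with total at most $\delta$. This proves the claim about the rise.

The returned model has loss at most $L(h_i)+\tau_i+|\xi|$. For each $g$, the events $\{G=g,\ h(X)\ne Y\}$ with $h\in\mathcal H$ have VC dimension at most $d$. Hence $\mathbb EL(h_i)\le\inf_{\mathcal H}L+O(\sqrt{d/N})$. Furthermore,
$$\mathbb E|\xi|=O(1/\sqrt N),\qquad N\tau_i^2=O\Big(1+\ln_+\frac1{\delta\sqrt N}\Big),$$
with constants that depend on $k$. For $n\ge2$, the last completed round has $N\ge n/11$. Since the excess loss is also at most $1$, and $\rho(1)=1$, the bound follows. $\square$

Rises cannot be confined to the start of the curve. In the setting of Theorem 4, suppose that a learner has excess loss at most $B/\sqrt n$ on $\mathcal P$, and fix an integer $m>(B/c)^2$. By Lemma 2(ii), for every $n\ge1$ there is a distribution in $\mathcal P$ with
$$\bar L_{mn}>\bar L_n+\frac{\gamma^{2m}}{\sqrt{mn}} .$$
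So at every scale, a learner with the optimal rate can get worse by an amount of the same order as that rate.

## 5 Examples

Suppose that $\Psi$ is a strictly increasing function of a ratio $A/B$ of polynomials, with $B>0$ on admissible tables. Then $A(C)B(C')-A(C')B(C)$ is a comparison polynomial. This covers the error rate, the balanced error, $F_\beta$ with $\beta>0$, the Jaccard index, Cohen's kappa and the geometric mean of the two recalls. Theorem 1, applied to $\mathcal H_0$, gives a universally consistent monotone learner for each of them.

Two other measures behave differently. The *worst-class error* is the larger of the false positive and false negative rates. The *Matthews correlation* $\mathrm{MCC}(h)$ is the correlation of $h(X)$ and $Y$. It is set to zero when $h(X)$ is constant, which makes it continuous on admissible tables. Its loss is $(1-\mathrm{MCC})/2$.

**Theorem 5.** For each of these two measures, some class of two classifiers has no proper consistent learner that is monotone from a fixed sample size on. Both measures nevertheless admit a universally consistent monotone learner.

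*Proof.* Take $h_1,h_2$ as in Theorem 1, with equally likely classes. Let $s_j=1$ if $h_j$ errs on an example, and $s_j=-1$ otherwise. Given $Y=y$, let the pattern $(s_1,s_2)$ have probability $(1+2s_1u_y+2s_2v_y)/4$. This defines an affine family on the eight possible examples. The class errors of $h_1$ are $\frac12+u_y$, and those of $h_2$ are $\frac12+v_y$.

For the worst-class error, $D=\max(u_0,u_1)-\max(v_0,v_1)$. This problem is bent, with $\ell=u_0-v_0$ and
$$\theta_0=((1,0),(1,0)),\qquad\theta_+=((0,1),(0,0)),\qquad\theta_-=((0,0),(0,1)).$$
Lemma 2(i) applies.

For the Matthews correlation, put $J=-(u_0+u_1)$ and $K=u_0-u_1$. The covariance of $h_1(X)$ and $Y$ is $J/4$, and their variances are $(1-K^2)/4$ and $1/4$. So $\mathrm{MCC}(h_1)=J/\sqrt{1-K^2}$. Fix $v_0=v_1=-\frac18$, so that $\mathrm{MCC}(h_2)=\frac14$, and substitute
$$J=(\tfrac14+s)\cos t,\qquad K=\sin t .$$
For small $s$, and $t$ near $0$ or $\pi$, this is a distribution with full support on the eight examples. The probability $p_n(s,t)$ of returning $h_1$ is a polynomial in $(J,K)$, and so extends analytically to all $(s,t)$.

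Suppose that the learner is monotone from $n_0$ on. Near $t=0$ we have $\mathrm{MCC}(h_1)-\mathrm{MCC}(h_2)=s$, so $s\,(p_n-p_{n_0})\ge0$ for $n\ge n_0$. Thus $p_n(0,t)=p_{n_0}(0,t)$ near $t=0$. By analyticity, this also holds at $t=\pi$, where $\mathrm{MCC}(h_1)=-\frac14$.

Consistency now forces $p_{n_0}(0,\pi)=0$. By full support, the learner never returns $h_1$ on $n_0$ of these examples. Exchanging the roles shows that it never returns $h_2$ either, a contradiction.

For the last claim we apply Theorem 2 to $\mathcal H_0$. For the Matthews correlation, take $q=\operatorname{Cov}(h(X),Y)$ and $V=q(e_{1-h}-e_h)$. Then $\sum_aV_aL_a=q\,\mathrm{MCC}(h)\ge q^2$. If all $q$ vanish, all correlations are zero.

For the worst-class error, take $q=P(h(X)=Y=0)\,P(h(X)=Y=1)$ and $V=q(e_{\mathbf 0}-e_h)$, where $\mathbf 0$ is the constant classifier. Then $\sum_aV_aL_a=q(1-L(h))\ge q^2$. If all $q$ vanish, all losses equal $1$. $\square$

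| Measure | Proper, for every countable class | Universally consistent |
|---|---|---|
| Error rate, balanced error, $F_\beta$, Jaccard, kappa, geometric mean | yes | yes |
| Matthews correlation, worst-class error | no | yes |
| Rank-weighted error with $k\ge3$ unequal weights | no | no |

*Table 1: Existence of consistent learners with a monotone expected learning curve.*

## 6 Discussion

### 6.1 Randomized Predictions

Our learners may randomize, but the classifier they return is a function of the input. For some weights this matters, and for others it does not.

Suppose that the weights are unequal and symmetric, $w_j=w_{k+1-j}$, as for the median of three or more groups. In Case A, let $X$ have any fixed distribution, independent of $(Y,G)$. A possibly randomized classifier that predicts 1 with overall probability $t$ has group errors $\frac12+(1-2t)\theta$. As $W$ is odd, its loss is $\frac12+W(\theta)-tD(\theta)$. The proof of Lemma 2 applies with $p_n=\mathbb Et$ and with the pairs $(Y,G)$ as data. So here the impossibility holds even with randomized predictions and continuous inputs.

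For the worst-group error, randomized predictions restore monotonicity. Append an independent uniform variable to $X$, and let $\mathcal H_0$ on the enlarged space contain a fair coin $h_0$. For a classifier $h$, let $M$ and $m$ be the largest and smallest of the numbers $m_g=\epsilon_g(h)-\frac12$. For each $g$, take
$$q=\pi_gm_g,\qquad V=(1+q)e_h+(1-q)e_{1-h}-2e_{h_0}.$$
Since $|M+m-2m_g|\le M-m$, we have
$$\sum_aV_aL_a=M-m+q(M+m)\ge2qm_g\ge q^2 .$$
If all $q$ vanish, all losses equal $\frac12$. So Theorem 2 applies.

### 6.2 General Remarks

The lower bounds in Theorems 3 and 4 use groups that are not determined by the input. They do not cover groups that are known subsets of $\mathcal X$. They also do not exclude monotonicity from a sample size that depends on the distribution.

The algorithms $\mathrm{MT_{POLY}}$ and $\mathrm{MT_{SAFE}}$ establish existence, and we claim no rates for them. We have not optimized how the constants in Theorem 4 depend on the number of groups.

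## 7 Conclusion

Whether a learner can be made monotone depends on how its performance is measured. For proper learning of all countable classes, the answer for continuous measures of the binary confusion matrix is given by the existence of a comparison polynomial. For rank-weighted errors of deterministic classifiers with hidden groups, universal consistency and monotonicity are compatible only with at most two groups or equal weights. In the remaining cases, for equally likely groups and VC dimension at least two, the hypothesis test wrapper of [1] with growing batches is optimal up to constants, even if only the expected curve is of interest.
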